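# TWO-ARMED BANDITS WITH COVARIATES AND A DRIFTING BASELINE: EXACT LOCAL MINIMAX REGRET AND OPTIMAL RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classical bandit theory identifies the least attainable regret together with its constant, whereas the theory of nonparametric contextual bandits has dealt with rates. We obtain an exact constant, of Pinsker's type, for two arms when only their contrast is modelled. The leading arm changes once, transversally, across the graph of an unknown function of $m$ covariates that has integer Sobolev smoothness $\beta>m/2$. The baseline common to the arms may be rough and may drift. The local minimax regret is asymptotic to $\mathcal C\,n^{(\beta+m)/(3\beta+m)}$, where $\mathcal C$ is given by an integral over the transition surface and a deterministic convex program. A rule whose allocation probability rises linearly across the estimated transition comes arbitrarily close to this constant. It uses the horizon, the Sobolev parameters and the noise level. For i.i.d. data with a rough baseline the rate is the same, and the constant is determined within a factor $\pi^{2/3}$. For a single covariate and a drifting baseline, the constant is found in closed form.

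*Key words and phrases:* contextual bandits, leading arm transition, least favorable subfamily, Pinsker's theorem, randomized allocation.

## 1. Introduction and Background

The allocation problem posed by Robbins (1952) received its asymptotic solution from Lai and Robbins (1985), whose lower bound for the regret is attained with the same constant. Covariates entered the subject with Woodroofe (1979), in whose model one arm is better exactly when a scalar covariate exceeds an unknown threshold. In personalized applications this threshold is an unknown function of the subject's other characteristics, and the problem becomes nonparametric.

Kim, Lai and Xu (2020) sought an efficiency theory for nonparametric contextual bandits. They argued that the contrasts between arms should be estimated in place of the arm means, that the worst regret occurs at *leading arm transitions*, and that nearly tied arms should be randomized. They also suggested that smooth contrasts yield regret $O((\log n)^2)$ at transitions, and they considered precise, attainable lower bounds to be unavailable in the nonparametric case. This leaves two questions. What does a transition cost when only the contrast is smooth? How should one randomize near it?

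We answer both for two arms and a transition that is a graph. Sections 1.1–1.3 review the work on which the answer builds. Section 2 gives the lower bound and a rule that attains it. Section 3 treats a single covariate and discusses the scope of the results. The theorems are proved in the Supplementary Material.

### 1.1 Parametric contextual bandits

For linear arm means and continuous covariates satisfying a margin condition, Goldenshluger and Zeevi (2013) found minimax regret of order $\log n$. Hao, Lattimore and Szepesvári (2020) and Tirinzoni et al. (2020) obtained exact constants for linear models with finitely many contexts. Singhvi, Zou and Bhattacharjee (2026) derived exact Bayes regret limits for high-dimensional Gaussian bandits. In these models, pulls of the leading arm supply information at no cost.

### 1.2 Nonparametric rates and models for the contrast

Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Hu, Kallus and Mao (2022) determined minimax rates when *every arm mean* is smooth. For Hölder smoothness $\beta$, dimension $d$ and margin exponent one, the rate is $n^{d/(2\beta+d)}$ up to logarithmic factors. Ma and Cai (2026) gave rates for single-index arms. These results do not identify the constant.

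Greenewald et al. (2017) and Krishnamurthy, Wu and Syrgkanis (2018) allowed an arbitrary time-varying baseline and modelled only the contrast, which they took to be linear. By centering the action at its randomization probability, they obtained regret of order $\sqrt n$ up to logarithmic factors. We use their baseline model and their centering device, with a nonparametric contrast.

### 1.3 Pinsker's theorem and the cost of randomization

Pinsker (1980) showed that a linear filter is asymptotically minimax for squared error over a Sobolev ellipsoid, and that a Gaussian prior is asymptotically least favorable. Golubev (1991) developed local versions. Xu and Liang (2010) treated predictive density estimation, where the risk is an integral over noise levels. In those problems the noise level is given. Here it is determined by the allocation rule and paid for in regret.

Owen and Varian (2020) studied a nonsequential form of this trade-off for randomization near a known cutoff. A scalar Gaussian probing problem is reduced to a deterministic schedule in arXiv:2612.11287. Our transitions are the boundary fragments of Mammen and Tsybakov (1999), and our regret per round has the same exponent as their classification risk with margin exponent one.

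## 2. Exact Minimax Theory for a Nonparametric Transition

The covariate $\boldsymbol x_t=(u_t,v_t)\in[0,1]^m\times[0,1]$ has density $h$ and is independent of the past $\mathcal F_{t-1}$. An adaptive allocation rule $\phi$, which may depend on the horizon $n$, computes a function $p_t$ from past observations. It then draws $\phi_t\in\{0,1\}$, equal to $1$ with probability $p_t(\boldsymbol x_t)$. The reward is

$$y_t=b_t(\boldsymbol x_t)+\phi_t\Delta(\boldsymbol x_t)+\xi_t,\qquad \Delta(u,v)=\kappa(u,v)\{v-g(u)\}.\tag{2.1}$$

The baseline $b_t$ is an $\mathcal F_{t-1}$-measurable function. Given $(\mathcal F_{t-1},\boldsymbol x_t,\phi_t)$, the noise $\xi_t$ has mean zero and variance at most $\sigma^2$. The slope $\kappa$ is positive, so arm 1 leads above the graph of $g$. The regret is

$$R_n=\mathbb E\sum_{t=1}^n|\Delta(\boldsymbol x_t)|\,\mathbf 1\big\{\phi_t\ne \mathbf 1\{v_t>g(u_t)\}\big\}.$$

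Throughout this section we fix $\sigma,L>0$ and assume the following.

(a) The functions $h$, $\kappa$ and a reference baseline $b$ are Lipschitz on $[0,1]^{m+1}$, and $h,\kappa>0$.

(b) $m\ge1$, $\beta>m/2$ is an integer, and the reference threshold $g_0\in C^\beta([0,1]^m)$ satisfies $0<g_0<1$.

Write $|D^\beta f|^2=\sum_{i_1,\dots,i_\beta}(\partial_{i_1}\cdots\partial_{i_\beta}f)^2$. For $0<\delta<\min_u\min\{g_0(u),1-g_0(u)\}$, let $\mathcal P(\delta)$ be the class of models (2.1) with

$$\|D^\beta(g-g_0)\|_2\le L,\qquad \|g-g_0\|_\infty\le\delta,\qquad \|b_t-b\|_\infty\le\delta\ \text{ for all }t.$$

No smoothness is required of $b_t-b$.

Let $\mathcal P_M(\delta)$ be the subclass in which the $\xi_t$ are i.i.d. $N(0,\sigma^2)$ and $b_t$ is one nonrandom function on each of $M$ consecutive time blocks, of equal length up to rounding. Thus $\mathcal P_1(\delta)$ consists of ordinary i.i.d. contextual bandits.

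### 2.1 Lower bound of the regret

We first separate estimation error from the cost of randomization at a fixed $u$. For monotone $p$, the following lemma amounts to the classical bound on Gini's mean difference by the standard deviation (Glasser, 1962).

**Lemma 1.** *Let $p:[a,a']\to[0,1]$ be measurable, $\theta\in[a,a']$, $\hat\theta=a'-\int p$ and $J=\int p(1-p)$. Then*

$$\int_a^{a'}\{p(v)(\theta-v)_++(1-p(v))(v-\theta)_+\}\,dv\ \ge\ \tfrac12(\hat\theta-\theta)^2+\tfrac32J^2.\tag{2.2}$$

*Equality holds if $p$ is $0$, then rises linearly to $1$, and then stays at $1$. The rise then occupies $[\hat\theta-3J,\hat\theta+3J]$.*

*Proof.* The left side has derivative $\theta-\hat\theta$ in $\theta$, so it suffices to take $\theta=\hat\theta$. It then equals $\int|v-\hat\theta|\,q(v)\,dv$, where $q=p$ below $\hat\theta$ and $q=1-p$ above. For $c>0$ and $z\ge0$,

$$zq\ge cq(1-q)-(c-z)_+^2/(4c),$$

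with equality at $q=(c-z)_+/(2c)$. Integration gives the lower bound $cJ-c^2/6$. Take $c=3J$; the case $J=0$ is trivial. ∎

Since the baseline is not modelled, $J$ will measure the information gained about $g(u)$. The next functional balances its cost against the error of a filter. Put

$$\rho=\frac m\beta,\qquad \gamma=\frac{1+\rho}{3+\rho}=\frac{\beta+m}{3\beta+m},\qquad \Lambda(d\omega)=(2\pi)^{-m}d\omega\ \text{ on }\mathbb R^m.$$

For a nonnegative *profile* $j\in L^2[0,1]$, let $I(\tau)=\int_0^\tau j$ and

$$F(j)=\frac32\int_0^1j^2\,d\tau+\int\sup_{s\ge0}\left\{\frac12\int_0^1\frac{s\,d\tau}{1+sI(\tau)}-|\omega|^{2\beta}s\right\}\Lambda(d\omega),\qquad P=\inf_jF(j).\tag{2.3}$$

The functional $F$ is convex, and $P$ depends only on $(m,\beta)$. We show in S1 that

$$P_1\le P\le\pi^{2/3}P_1,\qquad P_1=\frac92\Big(\frac D6\Big)^{2/3},\qquad D=\int(1-\sqrt2|\omega|^\beta)_+^2\,\Lambda(d\omega).\tag{2.4}$$

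The transition enters through

$$T(g)=\sigma^{4/3}\int_{[0,1]^m}\kappa(u,g(u))^{(\rho-1)/3}\,h(u,g(u))^{(\rho+1)/3}\,du.$$

For $q>0$ define

$$\mathcal C(q,g)=\min_{\alpha>0}\{\alpha L^2+qT(g)\alpha^{-\rho/3}\}=\Big(1+\frac3\rho\Big)L^{2\rho/(3+\rho)}\Big(\frac{\rho\,q\,T(g)}3\Big)^{3/(3+\rho)}.\tag{2.5}$$

**Theorem 1.** *Assume (a) and (b), and fix $\delta$. The following bounds hold even for rules that know $h,\kappa,b$ and $g_0$.*

*(i) For every $\eta>0$ there is a finite $M$ such that*

$$\liminf_{n\to\infty}\ n^{-\gamma}\inf_\phi\sup_{\mathcal P_M(\delta)}R_n\ge\mathcal C(P,g_0)-\eta.$$

*(ii) For i.i.d. data,*

$$\liminf_{n\to\infty}\ n^{-\gamma}\inf_\phi\sup_{\mathcal P_1(\delta)}R_n\ge\mathcal C(P_1,g_0).$$

Part (i) needs no adaptive adversary. Arbitrarily small changes of the baseline at finitely many known times suffice.

### 2.2 Linear randomization and filtering

Call a profile *admissible* if $\tau^{1/6}j(\tau)$ is bounded away from $0$ and $\infty$. Fix an admissible $j$ and $\omega_0\in(0,1)$, and define the filter

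$$w(\tau,r)=1\quad(r\le\omega_0),\qquad w(\tau,r)=\frac{s(r)I(\tau)}{1+s(r)I(\tau)}\quad(r>\omega_0),\tag{2.6}$$

where $s(r)$ attains the supremum in (2.3) at $|\omega|=r$. The rule $\phi^*$ has four parts.

*Pilot sample.* Toss a fair coin for $\lceil n^{1/4}\rceil$ rounds, and let $\bar y_t$ be $y_t$ truncated at $\pm n^{1/40}$. Use congruent cubic bins of volume of order $n^{-1/40}$. Let $\tilde h$ be the histogram of the covariates, and let $\tilde\Delta$ and $\tilde b$ be the bin averages of $2(2\phi_t-1)\bar y_t$ and $2(1-\phi_t)\bar y_t$. Let $\tilde g(u)$ be the Lebesgue measure of $\{v:\tilde\Delta(u,v)<0\}$.

*Local scales.* With $\ell=\lceil\log n\rceil$, divide $[0,1]^m$ into cubes $Q$ of side $1/\ell$ and centers $u_Q$. Let $h_Q,b_Q$ be the values of $\tilde h,\tilde b$ at $(u_Q,\tilde g(u_Q))$, and let $\kappa_Q=\ell\,\tilde\Delta(u_Q,\tilde g(u_Q)+1/\ell)$. If an estimate is undefined, or some $h_Q$ or $\kappa_Q$ is not positive, pull arm 0 thereafter. Otherwise put

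$$A_Q=\kappa_Qh_Q,\qquad B_Q=\kappa_Q^2h_Q/\sigma^2,\qquad T_\ell=\sum_Q|Q|A_Q^{1+\rho/3}B_Q^{-2/3}.\tag{2.7}$$

Let $\alpha$ minimize $\alpha L^2+PT_\ell\alpha^{-\rho/3}$. Define a bandwidth $\lambda_Q$ and an error scale $\varepsilon_Q$ by

$$nA_Q\lambda_Q^{2\beta}=\alpha n^\gamma,\qquad nB_Q\varepsilon_Q^3\lambda_Q^m=1.\tag{2.8}$$

These equations imply

$$\sum_Q|Q|\,nA_Q\varepsilon_Q^2=T_\ell\,\alpha^{-\rho/3}n^\gamma.\tag{2.9}$$

*Allocation.* Restart the clock at $t=1$, with $\hat g_0=\tilde g$. For $u\in Q$ use

$$p_t(u,v)=\Big[\frac12+\frac{v-\hat g_{t-1}(u)}{6J_{t,Q}}\Big]_0^1,\qquad J_{t,Q}=n\varepsilon_Q\int_{(t-1)/n}^{t/n}j(\tau)\,d\tau,\tag{2.10}$$

where $[\cdot]_0^1$ denotes truncation to $[0,1]$.

*Updating.* Let $e_{Q,k}$ be orthonormal eigenfunctions in $L^2(Q)$ of the quadratic form $\int_Q|D^\beta f|^2$ on $H^\beta(Q)$, extended by zero. Write $\nu_k^{2\beta}$ for the eigenvalues. Set

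$$\begin{aligned}S_{t,Q,k}&=\frac1{n\varepsilon_QI(t/n)}\sum_{i\le t}\Big\{J_{i,Q}\langle\hat g_{i-1},e_{Q,k}\rangle-\frac{(\phi_i-p_i(\boldsymbol x_i))(y_i-b_Q)}{A_Q}\,e_{Q,k}(u_i)\Big\},\\ \bar g_t&=\sum_{Q,k}w(t/n,\lambda_Q\nu_k)\,S_{t,Q,k}\,e_{Q,k}.\end{aligned}\tag{2.11}$$

The last sum is finite. Let $\hat g_t$ be $\bar g_t$ truncated pointwise to $[\tilde g-1/\ell,\tilde g+1/\ell]$.

The rule uses $n,\beta,L$ and $\sigma$. It does not use $h,\kappa,b,g_0$ or $\delta$.

### 2.3 Asymptotic efficiency

**Theorem 2.** *For every $\eta>0$, one can choose $j$ and $\omega_0$, depending only on $(\eta,m,\beta)$, such that under (a) and (b) the rule $\phi^*$ satisfies*

$$R_n\le\{(1+\eta)(1+4\delta^2/\sigma^2)\,\mathcal C(P,g)+o(1)\}\,n^\gamma$$

*uniformly over $\mathcal P(\delta)$.*

Since $T(g)\to T(g_0)$ as $\|g-g_0\|_\infty\to0$, Theorems 1 and 2 and (2.4) give the main result.

**Corollary.** *Under (a) and (b),*

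$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{\inf_\phi\sup_{\mathcal P(\delta)}R_n}{n^\gamma}=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\inf_\phi\sup_{\mathcal P(\delta)}R_n}{n^\gamma}=\mathcal C(P,g_0).\tag{2.12}$$

*For the i.i.d. class $\mathcal P_1(\delta)$, both limits lie between $\pi^{-2/(3+\rho)}\mathcal C(P,g_0)$ and $\mathcal C(P,g_0)$.*

The exponent $\gamma$ exceeds $1/3$ for every $\beta$. Smoothness of the contrast alone therefore cannot give polylogarithmic regret at a transition, even for i.i.d. data. With $d=m+1$, the exponent exceeds the value $d/(2\beta+d)$ of Section 1.2 precisely when $\beta>1$.

Lemma 1 explains the form of (2.10). Linear randomization buys information $J$ for $\frac32J^2$. A fair coin on a band of nearly tied arms, as in elimination rules, pays $2J^2$. Exploration spread evenly over all $v$, as in $\epsilon$-greedy rules, pays an amount of order $J$.

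## 3. Univariate Covariates and Concluding Remarks

When $m=0$ the threshold $g$ is a number, as in Woodroofe's model. Define the classes as before, without the Sobolev constraint.

**Theorem 3.** *Let $m=0$ and $0<g_0<1$, and assume (a). With $\gamma=1/3$, both limits in (2.12) equal*

$$\left(\frac{81\pi^2}{32}\cdot\frac{\sigma^4h(g_0)}{\kappa(g_0)}\right)^{1/3}.$$

*For $\mathcal P_1(\delta)$ they lie between $\pi^{-2/3}$ times this value and the value itself.*

In this case the optimal cumulative information $I(\tau)$ traces an arc of a cycloid; see (S4).

The exact constants above concern baselines that are allowed to drift. For a fixed rough baseline we have the exact rate, but only bounds on the constant. A rule can then compare arms pulled at different times, so fluctuations of its own threshold estimate carry information. We have not treated several intersecting transitions or adaptation to unknown $(\beta,L)$. For $m\ge1$ we have no closed form for the value $P$ of (2.3).

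# Supplementary Material

## S1 Background results and the variational problem

Besides standard concentration inequalities and the Sobolev embedding, we use two published results.

*Minimax theorem* (Aubin and Ekeland, 1984, Section 6.2). Let $\Psi$ be real-valued on a product of convex sets. Suppose it is convex and lower semicontinuous in its first argument and concave in its second. If $\Psi(\cdot,s)$ has compact sublevel sets for one $s$, then $\inf\sup\Psi=\sup\inf\Psi$.

*Weyl's law* (Agmon, 1965; Birman and Solomyak, 1980). The form $\int|D^\beta f|^2$ on $H^\beta([0,1]^m)$ has discrete spectrum. The number of its eigenvalues not exceeding $r^{2\beta}$ is asymptotic to $\Lambda\{|\omega|\le r\}$ as $r\to\infty$.

Let $\mathcal S$ be the set of nonnegative, continuous, compactly supported radial functions on $\mathbb R^m$. For $s\in\mathcal S$ put

$$\Phi_s(I)=\int\frac{s}{1+sI}\,d\Lambda,\qquad \mathcal E(s)=\int|\omega|^{2\beta}s\,d\Lambda,$$

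$$V_M(s)=\min_{j_1,\dots,j_M\ge0}\frac1M\sum_{i=1}^M\Big\{\frac32j_i^2+\frac12\Phi_s(I_i)\Big\},\qquad I_i=\frac{j_1+\dots+j_i}M.$$

We shall use the identity

$$\frac s{1+sI}=\min_w\Big\{s(1-w)^2+\frac{w^2}I\Big\},\quad\text{attained at }w=\frac{sI}{1+sI}.\tag{S1}$$

**Lemma 2.** *(i) $\sup_{s\in\mathcal S}\{V_1(s)-\mathcal E(s)\}=P_1$ and $\liminf_{M\to\infty}\sup_{s\in\mathcal S}\{V_M(s)-\mathcal E(s)\}\ge P$.*

*(ii) The bounds (2.4) hold.*

*(iii) The filter (2.6) is nondecreasing in $\tau$, nonincreasing in $r$, and zero for $r\ge1$. It satisfies*

$$\frac12\int_0^1(1-w(\tau,r))^2d\tau\le r^{2\beta}\mathbf 1\{r>\omega_0\}.\tag{S2}$$

*Given $\eta>0$, an admissible $j$ and $\omega_0$ can be chosen so that*

$$\frac32\int_0^1j^2d\tau+\frac12\iint\frac{w(\tau,|\omega|)^2}{I(\tau)}\,d\tau\,\Lambda(d\omega)\le(1+\eta)P.\tag{S3}$$

*Proof.* (i) Let

$$\Psi(j,s)=\frac32\int j^2+\frac12\int\Phi_s(I(\tau))\,d\tau-\mathcal E(s).$$

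It is convex and norm-continuous in $j$, hence weakly lower semicontinuous, and it is concave in $s$. The sublevel sets of $\Psi(\cdot,0)$ are weakly compact.

Moreover, $\sup_{\mathcal S}\Psi(j,\cdot)=F(j)$. To see this, maximize pointwise over $s\in[0,K]$. The maximizer vanishes outside the unit ball and can be approximated in $L^1$ from $\mathcal S$. Then let $K\to\infty$. The minimax theorem now gives $P=\sup_s\inf_j\Psi(j,s)$.

Fix $s$ and regard the minimizer in $V_M(s)$ as a step function. On the $i$th step, $I(\tau)\ge I_i-j_i/M$. Also $\Phi_s$ is Lipschitz, and $3I_M^2\le\Phi_s(0)$. Hence $\inf_j\Psi(j,s)\le V_M(s)-\mathcal E(s)+O(1/M)$, which proves the second assertion.

For $M=1$, use the same minimax argument with scalar $j$, together with

$$\sup_{s\ge0}\Big\{\frac{s}{2(1+sj)}-as\Big\}=\frac{(1-\sqrt{2a})_+^2}{2j}.$$

The value is $\min_j\{\frac32j^2+D/(2j)\}=P_1$.

(ii) Since $I(\tau)\le I(1)\le\|j\|_2$, we have $F(j)\ge\frac32I(1)^2+D/(2I(1))\ge P_1$. Taking $w=(1-\sqrt2|\omega|^\beta)_+$ in (S1) gives $F(j)\le\frac32\int j^2+\frac D2\int1/I$. Consider the cycloid

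$$\tau=(2\vartheta-\sin2\vartheta)/\pi,\qquad I=c\sin^2\vartheta,\qquad j=\tfrac12\pi c\cot\vartheta\qquad(0<\vartheta\le\pi/2).\tag{S4}$$

It has $\int j^2=\pi^2c^2/4$ and $\int1/I=2/c$. With $c^3=4D/(3\pi^2)$, the upper bound equals $\pi^{2/3}P_1$.

(iii) The expression in braces in (2.3) is strictly concave in $s$, with derivative $\frac12\int(1+sI)^{-2}-r^{2\beta}$. At $s(r)$ this derivative is nonpositive, and it is zero if $s(r)>0$. This gives the stated properties of $w$ and (S2). By (S1), the supremum equals $\frac12\int w^2/I$ for $r>\omega_0$. Since $\int1/I<\infty$ for admissible $j$, the left side of (S3) is at most $F(j)+O(\omega_0^m)$.

It remains to show that admissible profiles approach $P$. Adding $a\tau^{-1/6}$ to a profile increases $F$ by at most $O(a)$. The admissible profiles $\min(j,K)+a\tau^{-1/6}$ increase to $j+a\tau^{-1/6}$ as $K\to\infty$. Their values of $F$ converge by dominated convergence, because the supremum in (2.3) vanishes for $|\omega|\ge1$ and changes by at most $\frac12\int|1/I-1/I^\circ|$ when $I$ is replaced by $I^\circ$. ∎

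## S2 Least favorable subfamily and proof of Theorem 1

Fix $M$, a function $s\in\mathcal S$ with $V_M(s)>\mathcal E(s)$, and $0<L'<L$. Fix also an integer $\ell$ and $\chi\in C_c^\infty((0,1)^m)$ with $0\le\chi\le1$. In this section $\ell$ does not grow with $n$.

Divide $[0,1]^m$ into cubes $Q$ of side $1/\ell$, and let $\chi_Q$ be $\chi$ rescaled to $Q$. Define (2.7) from the true values of $\kappa$ and $h$ at $(u_Q,g_0(u_Q))$. Choose $\alpha$ by

$$T_\ell\,\alpha^{-1-\rho/3}\mathcal E(s)=L'^2,\tag{S5}$$

and define $\lambda_Q,\varepsilon_Q$ by (2.8). They have the orders $\lambda=\varepsilon^{1/\beta}$ and $\varepsilon=n^{-1/(3+\rho)}$, which satisfy $n\varepsilon^2=n^\gamma$ and $\lambda^{-m}=n\varepsilon^3$.

*Prior on the threshold.* In this section, $e_{Q,k}$ ($k\in\mathbb Z^m$) denotes the real orthonormal trigonometric basis of $L^2(Q)$. Index it so that $e_{Q,k}$ and $e_{Q,-k}$ are the cosine and sine of frequency $2\pi\ell k$. Then $e_{Q,k}^2+e_{Q,-k}^2=2/|Q|$. Put

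$$g=g_0+f,\qquad f=\sum_Q\chi_QG_Q,\qquad G_Q=\sum_k\theta_{Q,k}e_{Q,k},$$

where the $\theta_{Q,k}$ are independent $N(0,s_{Q,k})$ with $s_{Q,k}=\varepsilon_Q^2\lambda_Q^m\,s(2\pi\ell\lambda_Qk)$. Coefficients with variance zero are omitted. Riemann sums, (2.8), (2.9) and (S5) give

$$\operatorname{Var}G_Q(u)\sim\varepsilon_Q^2\Phi_s(0),\qquad \sum_Q\mathbb E\|D^\beta G_Q\|_2^2\sim\sum_Q|Q|\varepsilon_Q^2\lambda_Q^{-2\beta}\mathcal E(s)=L'^2.\tag{S6}$$

*Prior on the baseline.* Write $z=v-g_0(u)$ and $W=\varepsilon\log^2n$, and call $\{|z|\le W\}$ the band. Divide each $Q$ into congruent cubes $U$, with centers $u_U$ and side of order $\lambda/\log^4n$. Divide $[-W,W]$ into equal intervals of length $\varsigma\asymp\varepsilon/\log^3n$, with $0$ as an endpoint.

A *cell* $c$ consists of a time block, a cube $U$ and one of these intervals. Let the $\zeta_c$ be independent normal variables with mean $0$ and variance $\varepsilon$, independent of $f$. Set

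$$b_t(\boldsymbol x)=b(\boldsymbol x)+\kappa(\boldsymbol x)\{f(u)\mathbf 1\{z>0\}+\zeta_c\},$$

where $c$ is the cell of $(t,\boldsymbol x)$, and $\zeta_c$ is read as $0$ outside the band. With $q_t=\phi_t-\mathbf 1\{z_t>0\}$ and normal noise, (2.1) becomes

$$y_t-b(\boldsymbol x_t)-\phi_t\kappa(\boldsymbol x_t)z_t=\kappa(\boldsymbol x_t)\{\zeta_{c(t)}-q_tf(u_t)\}+\xi_t.\tag{S7}$$

*A typical event.* Let $N_c$ be the number of observations in cell $c$. Outside an event of probability $O(n^{-K})$ for every $K$,

$$\begin{gathered}\|D^\beta f\|_2\le L,\qquad \|f\|_\infty\le\varepsilon\log n,\qquad \|\nabla f\|_\infty\le(\varepsilon/\lambda)\log n,\\ \max_t\|b_t-b\|_\infty\le\delta,\qquad \max_c|N_c/\mathbb EN_c-1|\le1/\log n.\end{gathered}\tag{S8}$$

For the first bound, Leibniz's rule gives

$$\|D^\beta(\chi_QG_Q)\|_2\le\|D^\beta G_Q\|_2+C\lambda^{1-\beta}\|G_Q\|_2.$$

Both $\|D^\beta G_Q\|_2^2$ and $\|G_Q\|_2^2/\varepsilon^2$ are sums of $O(\lambda^{-m})$ independent $\chi^2_1$ variables with weights $O(\lambda^m)$. They therefore concentrate exponentially, and (S6) applies. The next three bounds follow from Gaussian tails, with a polynomially fine grid for $f$ and $\nabla f$. The last is Chernoff's bound, since $\mathbb EN_c$ is at least $\varepsilon^{-2}$ divided by a power of $\log n$.

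All quantities below have polynomially bounded second moments, so the exceptional event contributes $o(1)$ to their expectations. In particular, the Bayes regret $\bar R_n$ of any rule is at most $\sup_{\mathcal P_M(\delta)}R_n+o(1)$. In bounding $\bar R_n$ from below we may assume $\bar R_n=O(n^\gamma)$.

*Regret within a block.* Let $\bar p_c$ be the fraction of pulls in $c$ that go to arm 1, with $\bar p_c=0$ for an empty cell. For block $i$ and cube $U$, these fractions define a step function on $[-W,W]$. Let $\hat f_{i,U}$ and $J_{i,U}$ be its quantities $\hat\theta$ and $J$ from Lemma 1. Both are known at the end of block $i$.

By Lipschitz continuity there is $\eta_\ell=O(1/\ell)$ such that, on (S8) and for large $n$, throughout every cell over $Q$,

$$N_c\kappa\ge(1-\eta_\ell)A_Q\frac nM|U|\varsigma,\qquad N_c\frac{\kappa^2}{\sigma^2}\le(1+\eta_\ell)B_Q\frac nM|U|\varsigma.\tag{S9}$$

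Take $\ell$ large enough that $\eta_\ell<1$. Within a cell, $z-f(u)$ varies by $O(\varepsilon/\log^3n)$, and $W\varepsilon/\log^3n=o(\varepsilon^2)$. Lemma 1 thus shows that the realized regret from block $i$ and cube $U$ is at least

$$(1-\eta_\ell)A_Q\frac nM|U|\Big\{\frac12(\hat f_{i,U}-f(u_U))^2+\frac32J_{i,U}^2-o(\varepsilon^2)\Big\}.\tag{S10}$$

Define the nonrandom numbers

$$j_{i,Q}=\frac1{|Q|\varepsilon_Q}\,\mathbb E\sum_{U\subset Q}|U|J_{i,U},\qquad I_{i,Q}=\frac1M\sum_{i'\le i}j_{i',Q}.$$

*Information.* The allocation probabilities contribute a parameter-free factor to the likelihood. By (S7), the posterior of $(\theta,\zeta)$ after block $i$ is Gaussian, with precision form

$$\sum_{Q,k}\frac{\theta_{Q,k}^2}{s_{Q,k}}+\sum_c\frac{\zeta_c^2}\varepsilon+\sum_{t\text{ in blocks}\le i}\frac{\kappa(\boldsymbol x_t)^2}{\sigma^2}\{\zeta_{c(t)}-q_tf(u_t)\}^2.$$

Write $\operatorname{Var}_i$ for the posterior variance. Then $1/\operatorname{Var}_i\theta_{Q,k}$ is the minimum of this form subject to $\theta_{Q,k}=1$. We bound the minimum by evaluating the form at a data-dependent point.

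Set the other $\theta$'s to zero, so that $f$ is replaced by $\psi=\chi_Qe_{Q,k}$. For occupied cells in blocks up to $i$, take $\zeta_c=\bar q_c\psi(u_U)$, where $\bar q_c$ is the mean of $q_t$ in $c$. Take $\zeta_c=0$ otherwise. Write the resulting value as $1/s_{Q,k}+\Gamma_{i,Q,k}$. Three contributions to $\Gamma_{i,Q,k}$ have expectation $o(n\varepsilon)$:

1. The sum $\sum\zeta_c^2/\varepsilon$ is at most $\lambda^{-m}/\varepsilon=n\varepsilon^2$ times a power of $\log n$.
2. A pull outside the band contributes only if $q_t\ne0$, and then contributes $O(1)$. On (S8) each such pull has regret at least a constant times $W$. Their expected number is therefore $O(n^\gamma/W)=o(n\varepsilon)$.
3. Inside the band, replacing $\psi(u_t)$ by $\psi(u_U)$ changes each term by $O(\log^{-4}n)$. The expected number of these terms is $O(nW)$.

Each cell lies on one side of $z=0$, so

$$\sum_{t\in c}(q_t-\bar q_c)^2=N_c\bar p_c(1-\bar p_c).$$

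By (S9), what remains of $\Gamma_{i,Q,k}$ is at most

$$(1+\eta_\ell)B_Q\frac nM\sum_{i'\le i}\sum_{U\subset Q}|U|\,e_{Q,k}(u_U)^2J_{i',U}.$$

Averaging over $\pm k$ and using (2.8), we obtain, uniformly in $k$,

$$\tfrac12\mathbb E(\Gamma_{i,Q,k}+\Gamma_{i,Q,-k})\le\frac{(1+\eta_\ell)I_{i,Q}+o(1)}{\varepsilon_Q^2\lambda_Q^m}.$$

Jensen's inequality for $x\mapsto1/(s_{Q,k}^{-1}+x)$ now gives

$$\sum_k\mathbb E\operatorname{Var}_i\theta_{Q,k}\ge|Q|\varepsilon_Q^2\Big\{\frac{\Phi_s(I_{i,Q})}{1+\eta_\ell}-o(1)\Big\}.\tag{S11}$$

The Riemann sums here converge uniformly in $I\ge0$, because $s\mapsto s/(1+sI)$ is 1-Lipschitz.

*Completion of the proof.* The grid of points $u_U$ has more than $2\max|k|$ points per axis. The basis functions in use are therefore orthonormal for the weights $|U|$ on this grid, and

$$\sum_{U\subset Q}|U|\operatorname{Var}_iG_Q(u_U)=\sum_k\operatorname{Var}_i\theta_{Q,k}.$$

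Also,

$$\mathbb E(\hat f_{i,U}-f(u_U))^2\ge\chi_Q(u_U)^2\,\mathbb E\operatorname{Var}_iG_Q(u_U),$$

and posterior variances do not exceed the prior variance in (S6). Finally, $\mathbb E\sum_{U\subset Q}|U|J_{i,U}^2\ge|Q|\varepsilon_Q^2j_{i,Q}^2$ by Jensen's inequality.

Sum (S10) over $i$ and $U$, and apply these facts, (S11), the definition of $V_M$ and (2.9). The result is

$$\liminf_n n^{-\gamma}\bar R_n\ge T_\ell\,\alpha^{-\rho/3}\Big\{\frac{1-\eta_\ell}{1+\eta_\ell}V_M(s)-\frac12\Phi_s(0)\int(1-\chi^2)\Big\}.$$

Let $\chi\uparrow1$, $\ell\to\infty$ and $L'\uparrow L$. By (S5), $\alpha$ tends to an $\alpha_0$ with $T(g_0)\alpha_0^{-\rho/3}\mathcal E(s)=\alpha_0L^2$. The lower bound becomes

$$\alpha_0L^2+\{V_M(s)-\mathcal E(s)\}T(g_0)\alpha_0^{-\rho/3}\ \ge\ \mathcal C\big(V_M(s)-\mathcal E(s),g_0\big).$$

Both parts of Theorem 1 follow from Lemma 2(i). ∎

## S3 Proof of Theorem 2

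Choose $j$ and $\omega_0$ as in Lemma 2(iii). All estimates below are uniform over $\mathcal P(\delta)$.

*The pilot.* Since $\beta>m/2$, the thresholds in $\mathcal P(\delta)$ are uniformly Hölder continuous. Given the past and $\boldsymbol x_t$, the variables $2(2\phi_t-1)y_t$ and $2(1-\phi_t)y_t$ have means $\Delta(\boldsymbol x_t)$ and $b_t(\boldsymbol x_t)$. Truncation changes these means by $O(n^{-1/40})$.

By Azuma's inequality, with probability $1-o(1/n)$ all centered bin sums and counts are $O(n^{1/40+1/8}\log n)$. The expected bin counts have order $n^{1/4-1/40}$. On this event, for some $c>0$,

$$\|\tilde h-h\|_\infty+\|\tilde\Delta-\Delta\|_\infty+\|\tilde g-g\|_\infty=O(n^{-c}),\qquad\|\tilde b-b\|_\infty\le\delta+o(1).$$

The bound for $\tilde g$ uses $|\Delta|\ge(\min\kappa)|v-g(u)|$. The pilot and its failure together cost $o(n^\gamma)$. We condition on a successful pilot and bound the regret of $n$ further rounds.

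For $u\in Q$ and $|v-g(u)|\le3/\ell$, we now have $0<v<1$ and

$$\kappa=\kappa_Q(1+o(1)),\qquad h=h_Q(1+o(1)),\qquad |b_t-b_Q|+|\Delta|\le2\delta+o(1).\tag{S12}$$

Thus $T_\ell=T(g)+o(1)$, and $A_Q,B_Q,\alpha$ are bounded away from $0$ and $\infty$.

Since $\rho<2$, we have $J_{t,Q}\le Cn^{1/6-1/(3+\rho)}=o(1/\ell)$. Also $|\hat g_t-g|\le2/\ell$. Hence (S12) holds wherever the rule randomizes or can pull the inferior arm. Write $\|f\|_A^2=\sum_QA_Q\int_Qf^2$. The equality case of Lemma 1 gives

$$R_n\le(1+o(1))\Big\{\frac12\sum_{t=1}^n\mathbb E\|\hat g_t-g\|_A^2+\frac32\sum_{t=1}^n\sum_QA_Q|Q|J_{t,Q}^2\Big\}+o(n^\gamma).\tag{S13}$$

By Jensen's inequality and (2.9),

$$\sum_{t,Q}A_Q|Q|J_{t,Q}^2\le T_\ell\,\alpha^{-\rho/3}n^\gamma\int_0^1j^2.\tag{S14}$$

*Centered observations.* For $u_i\in Q$, let $Z_i=(\phi_i-p_i(\boldsymbol x_i))(y_i-b_Q)$. Whatever the baseline,

$$\mathbb E(Z_i\mid\mathcal F_{i-1},\boldsymbol x_i)=p_i(1-p_i)\Delta(\boldsymbol x_i).$$

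As a function of $v$, $p_i(1-p_i)$ has integral $J_{i,Q}$ and is symmetric about $\hat g_{i-1}(u)$. Therefore, by (S12),

$$\int p_i(1-p_i)\Delta h\,dv=A_QJ_{i,Q}\{\hat g_{i-1}(u)-g(u)-r_i(u)\},$$

where

$$|r_i(u)|\le o(1)\{|\hat g_{i-1}(u)-g(u)|+J_{i,Q}\}.\tag{S15}$$

The $i$th summand in (2.11) thus has conditional mean $J_{i,Q}\langle g+r_i,e_{Q,k}\rangle$. With $K_\delta=1+4\delta^2/\sigma^2$, its conditional variance is at most

$$A_Q^{-2}\iint e_{Q,k}^2\,p_i(1-p_i)\{\sigma^2+4\delta^2+o(1)\}\,h\,dv\,du=(K_\delta+o(1))J_{i,Q}/B_Q.$$

Consequently,

$$S_{t,Q,k}=\langle g+\bar r_t,e_{Q,k}\rangle+N_{t,Q,k},\qquad\mathbb EN_{t,Q,k}=0,\qquad\mathbb EN_{t,Q,k}^2\le(K_\delta+o(1))\frac{\varepsilon_Q^2\lambda_Q^m}{I(t/n)}.$$

Here $\bar r_t$ is the average of $r_1,\dots,r_t$ with weights $J_{i,Q}/\{n\varepsilon_QI(t/n)\}$, which do not depend on $Q$.

Abbreviate $w=w(t/n,\lambda_Q\nu_k)$. Then $\bar g_t-g=X_t+Y_t$, where

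$$X_t=\sum_{Q,k}\{wN_{t,Q,k}-(1-w)\langle g,e_{Q,k}\rangle\}e_{Q,k},\qquad Y_t=\sum_{Q,k}w\langle\bar r_t,e_{Q,k}\rangle e_{Q,k}.$$

The filter is nonrandom given the pilot. Hence $\frac12\sum_t\mathbb E\|X_t\|_A^2$ is the sum of a bias term and a variance term.

*Bias.* By monotonicity of $w$ in $\tau$, (S2) and (2.8), the bias term is at most

$$\alpha n^\gamma\sum_Q\ \sum_{k:\,\lambda_Q\nu_k>\omega_0}\nu_k^{2\beta}\langle g,e_{Q,k}\rangle^2.$$

With $g-g_0$ in place of $g$, the double sum is at most $L^2$.

With $g_0$ in place of $g$, it is $o(1)$. Indeed, on $Q$, $g_0$ is its Taylor polynomial of degree $\beta$ plus a remainder whose squared Sobolev seminorm is $o(|Q|)$. After rescaling $Q$ to the unit cube, the polynomials lie in one finite-dimensional space, while the frequency cutoff $\omega_0/(\ell\lambda_Q)$ tends to infinity. Their spectral tails are therefore a uniformly vanishing fraction of their squared seminorms, which are $O(|Q|)$ on $Q$.

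By the triangle inequality, the bias term is at most $\alpha(L^2+o(1))n^\gamma$.

*Variance.* For $\tau'=\lceil n\tau\rceil/n$ we have $1/I(\tau')\le1/I(\tau)$ and

$$0\le w(\tau',r)-w(\tau,r)\le1-I(\tau)/I(\tau').$$

Dominated convergence gives, uniformly in $r$,

$$\frac1n\sum_{t=1}^n\frac{w(t/n,r)^2}{I(t/n)}\le H(r)+o(1),\qquad H(r)=\int_0^1\frac{w(\tau,r)^2}{I(\tau)}\,d\tau.$$

The function $H$ is bounded and nonincreasing, and $w=0$ for $r\ge1$. Since $\ell\lambda_Q\to0$, Weyl's law shows that $O(|Q|\lambda_Q^{-m})$ indices $k$ contribute, and that

$$\lambda_Q^m\sum_kH(\lambda_Q\nu_k)=|Q|\Big\{\int H(|\omega|)\,d\Lambda+o(1)\Big\}.$$

Combining the bias and variance terms and using (2.9),

$$\frac12\sum_t\mathbb E\|X_t\|_A^2\le n^\gamma\Big\{\alpha L^2+\frac{K_\delta}2T_\ell\,\alpha^{-\rho/3}\int H(|\omega|)\,d\Lambda+o(1)\Big\}.\tag{S16}$$

*Feedback.* The term $Y_t$ depends on the rule's own earlier errors. Since $0\le w\le1$ and $j$ is admissible,

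$$\|Y_t\|_A\le\|\bar r_t\|_A\le Ct^{-5/6}\sum_{i\le t}i^{-1/6}\|r_i\|_A.$$

By the Cauchy–Schwarz inequality, $\|Y_t\|_A^2\le Ct^{-4/3}\sum_{i\le t}i^{1/3}\|r_i\|_A^2$. Summing over $t$ gives

$$\sum_t\|Y_t\|_A^2\le C\sum_i\|r_i\|_A^2.$$

Let $\mathcal R^2=\sum_{t=1}^n\mathbb E\|\hat g_t-g\|_A^2$, which is finite. The truncation of $\bar g_t$ does not increase its pointwise error, since the truncation interval contains $g$. Minkowski's inequality, (S14) and (S15) therefore yield

$$\mathcal R\le\Big(\sum_t\mathbb E\|X_t\|_A^2\Big)^{1/2}+o(1)(\mathcal R+n^{\gamma/2}).$$

Hence $\mathcal R^2\le\sum_t\mathbb E\|X_t\|_A^2+o(n^\gamma)$. Substituting this, (S14) and (S16) into (S13) and applying (S3), we obtain

$$n^{-\gamma}R_n\le\alpha L^2+K_\delta(1+\eta)PT_\ell\,\alpha^{-\rho/3}+o(1)\le K_\delta(1+\eta)\,\mathcal C(P,g)+o(1).$$

The last step uses the choice of $\alpha$ and $T_\ell=T(g)+o(1)$. ∎

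## S4 Proof of Theorem 3

For $m=0$, let $\Lambda$ be the unit mass at $\omega=0$. Then $s$ is a number, $\mathcal E(s)=0$, $D=1$, and

$$F(j)=\frac32\int_0^1j^2+\frac12\int_0^1\frac1I.$$

The proof of Lemma 2 applies with $w\equiv1$, and no cutoff $\omega_0$ is needed.

In S2 and S3 there is now one cube $Q=U$ of mass one, one basis function $e=1$, and $\chi=1$. The quantities $\alpha$ and $\lambda_Q$, the Sobolev constraint, the gradient bound and the bias term disappear. Equation (2.8) becomes $nB_Q\varepsilon_Q^3=1$, and (2.9) becomes

$$nA_Q\varepsilon_Q^2=(\sigma^4h_Q\,n/\kappa_Q)^{1/3}.$$

The remaining estimates are unchanged, with $\rho=0$ and $\lambda^m=1$. Both limits in (2.12) therefore equal $P\{\sigma^4h(g_0)/\kappa(g_0)\}^{1/3}$. For i.i.d. data the lower bound holds with $P_1$ in place of $P$.

It remains to compute $P$. For the cycloid (S4) with $c^3=4/(3\pi^2)$,

$$\frac12\int_\tau^1I^{-2}=\frac{2\cot\vartheta}{\pi c^2}=3j(\tau).$$

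For any other profile $j^\circ$, convexity and Tonelli's theorem give

$$F(j^\circ)-F(j)\ge\int_0^1\Big\{3j(\tau)-\frac12\int_\tau^1I^{-2}\Big\}\{j^\circ(\tau)-j(\tau)\}\,d\tau=0.$$

The cycloid is thus optimal, and $P=3/(2c)=(81\pi^2/32)^{1/3}=\pi^{2/3}P_1$. ∎
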